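# The Price of Plain Sight: Detectability Determines the Cost of Distilling Reasoning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who alters reasoning traces to hinder distillation wants the change to be hard to detect and the final answers to stay intact. Hartman et al. (2026) cast this as a max-min game and asked for its limits. We determine these limits for softmax-linear teachers with $d$ parameters and token probabilities bounded below, a class that contains the Markov teachers of their analysis. Say that a defense has *detectability* $K$ if it changes the probability of each trace by a factor of at most $e^K$. We give a single student that recovers the teacher's answer distribution to error $\varepsilon$ against every memoryless, answer-preserving defense of detectability $K$. Its time and sample complexity are polynomial, with exponent $O(K+\log(1/\varepsilon))$. It needs no assumption on the prompt distribution, the teacher's accuracy or the defense mechanism. Conversely, under the noisy XOR assumption, there is a teacher for which one burst deletion per trace forces every efficient student to use $d^{\Omega(K/\log K)}$ traces, and $d^{\Omega(K)}$ traces when $\varepsilon=e^{-\Theta(K)}$. Thus bounded detectability never prevents polynomial-time distillation, and superpolynomial protection becomes possible exactly when $K$ is unbounded.

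## 1 Introduction

Reasoning traces can turn an intractable learning problem into an easy one. There are simple teachers that can be learned efficiently from their traces, but for which learning from final answers alone is cryptographically hard (Joshi et al., 2025; Doron-Arad et al., 2026). Antidistillation tries to withhold this advantage from a student while still showing users a plausible trace.

Hartman et al. (2026) argue that such a defense must be hard to detect and must work against an unknown student. Their method, TARS, deletes influential sentences and keeps the final answer. For an order-$m$ Markov teacher with token probabilities at least $\gamma$, they prove that a fixed mask of $b$ deletion bursts changes the log-probability of every released trace by at most $bm\log(1/\gamma)$. This bounds what a defense costs in detectability. They leave open what that cost can buy.

Existing robust learning guarantees do not settle the question. Their error is a multiple of the distance between the released traces and the model class (Rohatgi et al., 2025; Jiang et al., 2026). At detectability $K$, the total variation distance from the teacher can be $\tanh(K/2)$, so these guarantees become vacuous once $K$ is a moderate constant. Indeed, the released traces then fail to identify the teacher, even with unlimited data.

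We show that traces and answers together succeed where each fails alone. The traces locate the teacher to within about $K$ nats. This is close enough that the remaining problem of learning the answers has polynomial degree $O(K)$, however long the reasoning is. Our contributions are as follows:

1. **A Universal Student:** We introduce CASE (Certify, Accept, Series-Expand), which undoes every memoryless, answer-preserving defense of detectability $K$ with exponent $O(K+\log(1/\varepsilon))$.
2. **Limits of Deletion:** On order-$m$ teachers, any rule that deletes $k$ tokens is undone with exponent $O(km+k\log T+\log(1/\varepsilon))$, where $T$ is the trace length. This includes rules that target thought anchors.
3. **Matching Defenses:** A deletion defense shows that the exponent is optimal up to a factor $\log K$ at constant error, and up to a constant at error $e^{-\Theta(K)}$. We also show that no such student exists if only the forward KL divergence is bounded.

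## 2 Related Work

**Antidistillation:** Defenses perturb sampling (Savani et al., 2025; Allouah et al., 2026), edit finished traces (Hartman et al., 2026), or correlate randomness across accounts (Diao et al., 2026). Experiments find that adaptive attackers weaken several defenses (Libon et al., 2026; Javaheri et al., 2026). Ghazi et al. (2026) study servers that perturb their outputs. They show that protection must be computational, relate memoryless servers to agnostic PAC learning, and ask for efficient attacks on more structured model classes. We give such an attack for servers that also release traces.

**Learning Autoregressive Models:** For misspecified softmax-linear models, Rohatgi et al. (2025) efficiently achieve squared Hellinger error $O(T)$ times the optimum. Jiang et al. (2026) improve the factor to $O(\sqrt T)$ and show that this is optimal for efficient proper learners. These works estimate the law of the observed traces. We recover the answer law of the undefended teacher, with an error that does not depend on how strongly the traces were altered.

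**Biased Samples and Polynomial Methods:** Two-sided bounds on a density ratio are familiar from sensitivity analysis (Tan, 2006) and missing data (Ma et al., 2024). Verchand et al. (2026) apply sum-of-squares (SoS) methods in the latter setting. We borrow SoS moment certificates from Kothari and Steurer (2017) and Hopkins and Li (2018). The idea of filtering until one distribution's polynomial moments are dominated by another's is from Goel et al. (2024). Resumming a Taylor series through a conformal map is classical; see Barvinok (2016) for algorithmic uses. Our work lies in the SoS martingale inequality, its use to localize an autoregressive teacher, and the resulting low-degree expansion of the answer law.

## 3 Formulation

**Teacher.** A prompt $x$ is drawn from an unknown distribution. The teacher generates $y=(y_1,\dots,y_T)$ over an alphabet of size $q\ge2$, drawing $y_t$ from

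$$p_t=\operatorname{softmax}(\Phi_t\theta^*),\qquad \Phi_t=\Phi(x,y_{<t})\in\mathbb R^{q\times d}.$$

The feature map $\Phi$ is known and may depend on the whole prefix. The parameter $\theta^*$ is secret. We assume $\|\Phi_t\|\le1$, $\|\theta^*\|\le R$, and that every token probability is at least a constant $\gamma>0$. In particular $q\le1/\gamma$. One-hot features give arbitrary Markov transition tables with this floor.

Write $P$ for the law of $(x,y)$. A known function $A(x,y)$ extracts the final answer from a finite, possibly exponentially large, set. Let $g(x)$ be the probability vector of the teacher's answer on prompt $x$. For vector-valued functions of the prompt, put $\|f\|_{\rm rms}=(\mathbb E_x\|f(x)\|_2^2)^{1/2}$.

**Defense.** On each prompt, independently of other queries, the defense releases a trace with law $Q(\cdot\mid x)$ and an answer with law $g'(x)$. It has *detectability* $K$ if

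$$e^{-K}P(y\mid x)\le Q(y\mid x)\le e^KP(y\mid x)\qquad\text{for all }x,y. \tag{1}$$

This is the pointwise inequality from which Hartman et al. derive their KL bound. The *answer distortion* is $\eta=\|g'-g\|_{\rm rms}$, and a defense is *answer-preserving* if $\eta=0$. The released trace and answer may be coupled arbitrarily.

**Game.** The defender chooses a defense of detectability $K$. The student receives independent examples and outputs a randomized predictor, which may abstain. If the predictor has answer probabilities $\hat g(x)$, its loss is $\|\hat g-g\|_{\rm rms}$. For any task with one correct answer per prompt, this loss bounds the difference between student and teacher accuracy. We ask how much time and data the student needs to make the loss at most $\varepsilon$.

## 4 Method

### 4.1 Certify: Localizing the Teacher

Under the teacher, the sum of next-token residuals in any direction is a martingale, so its moments are controlled by its variance. We prove this moment bound as a sum of squares. By (1), the certificate survives the defense up to a factor $e^{2K}$, which is harmless for moments of order above $K$.

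Searching for a model with such a certificate is a convex problem once the softmax is replaced by a local polynomial approximation. Each search halves the error bound. After $O(\log T)$ rounds we obtain a reference model $\Pi$ whose total squared error along a teacher trace is $O(K)$, with exponentially decaying tails over the range we need.

### 4.2 Accept: Filtering the Student's Rollouts

Rollouts of $\Pi$ can enter contexts that the teacher rarely visits, where we have no guarantee. We learn an acceptance probability $\alpha(x,y)$ that keeps almost all teacher traces. It also bounds the relevant moments of accepted rollouts by those of the released traces.

### 4.3 Series-Expand: Learning the Answers

The likelihood ratio $P/\Pi$ is a product of $T$ factors. On accepted rollouts, we approximate it by a polynomial in $\theta^*$ of degree $O(K+\log(1/\varepsilon))$. The answer law is therefore nearly linear in features that the student can estimate by sampling its own rollouts.

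> **Algorithm 1: CASE**
>
> 1. Start from the uniform model. Apply the refinement of Claim A.4 for $\lceil\log_2(2T)\rceil$ rounds to obtain $\Pi$.
> 2. Fit the acceptance probability $\alpha$ of Claim A.5, using released traces and rollouts of $\Pi$.
> 3. Regress the released answers on the rollout features $\mathbf H(x)$ of Appendix A.5.
> 4. On a new prompt, estimate $\mathbf H(x)$ from fresh rollouts and sample from the fitted answer law.

## 5 Results

**Theorem 5.1 (Informal).** *Against every defense of detectability $K$ and answer distortion $\eta$, CASE achieves loss at most $2\eta+\varepsilon$. Its time and sample complexity are polynomial with exponent $O(K+\log(1/\varepsilon))$.*

The exponent does not depend on the trace length. With $K=20$, for example, a single released trace may be distinguishable from a clean one with advantage above $1-10^{-8}$. A polynomial-time student still matches the teacher's accuracy to any fixed tolerance.

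**Corollary 5.2 (Informal).** *For order-$m$ teachers, deleting $k$ tokens in $b$ bursts chosen independently of the trace is undone with exponent $O(bm+k+\log(1/\varepsilon))$. Deleting $k$ tokens by an arbitrary rule is undone with exponent $O(km+k\log T+\log(1/\varepsilon))$.*

**Theorem 5.3 (Informal).** *Assume that noisy XOR is hard. There is a $99\%$ accurate teacher and an answer-preserving deletion defense of detectability $K$ against which no efficient student reaches $60\%$ accuracy from $d^{cK/\log K}$ traces. For loss $e^{-\Theta(K)}$, the number of traces needed can be $d^{\Omega(K)}$.*

Both inequalities in (1) are needed to state our upper bound in terms of $K$. In particular, the forward KL ball suggested by Hartman et al. behaves very differently.

**Proposition 5.4 (Informal).** *Under the same assumption, for every polynomial data budget there is a teacher and an answer-preserving defense with $D_{KL}(Q\|P)\le\log256$ that defeats all efficient students with that budget.*

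Formal statements and proofs are in Appendix A.

## 6 Conclusion & Discussion

For softmax-linear teachers, detectability determines the exponent of the attacker's worst-case cost. A defense that keeps its answers and stays within a bounded likelihood ratio can raise this exponent, but only in proportion to $K$, whichever parts of the trace it targets.

Several limitations remain. CASE assumes known features, and its constants depend badly on $\gamma$, so it is a complexity bound and not a practical attack. We treat defenses that act independently on each query, which excludes correlated sampling. Finally, the factor $\log K$ between our bounds at constant error is open.

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- Y. Allouah, M. Haghifam, S. Koyejo, R. Shokri. The distillation game: Adaptive evaluations & efficient defenses. arXiv:2605.22737, 2026.
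- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
- Z. Diao et al. Lossless anti-distillation sampling. arXiv:2605.18829, 2026.
- I. Doron-Arad, I. Mehalel, E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
- B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912, 2026.
- S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. NeurIPS, 2024.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- M. Hartman, V. Jayaraman, M. Choraria, L. Varshney. Hiding in plain sight: Detectability-aware antidistillation of reasoning models. arXiv:2604.23238, 2026.
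- S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
- S. Javaheri et al. Distillation defenses easily break after reinforcement learning. arXiv:2609.35699, 2026.
- T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
- P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
- L. Libon et al. What does it mean to break a distillation defense? arXiv:2606.25059, 2026.
- T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.
- Y. Savani et al. Antidistillation sampling. 2025.
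- Z. Tan. A distributional approach for causal inference using propensity scores. JASA, 2006.
- K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

## Appendix A: Proofs

### A.1 Formal statement and conventions

For $0<\varepsilon<1$, put $\kappa=1+K+\log(1/\varepsilon)$ and $n=d+R+T+\kappa$. We charge unit cost for arithmetic, for $\exp$ and $\log$, and for evaluating $\Phi$ and $A$.

**Theorem A.1 (Formal version of Theorem 5.1).** *For each $\gamma$ there is a constant $C$ and an algorithm with the following property. Given $K,R,T,\varepsilon$ and examples from any defense satisfying (1), it uses at most $n^{C\kappa}$ examples and operations. With probability at least $0.9$, it outputs a predictor with running time at most $n^{C\kappa}$ and*

$$\|\hat g-g\|_{\rm rms}\le2\eta+\varepsilon .$$

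Throughout, constants depend only on $\gamma$, and $C$ may change from line to line. A quantity is *moderate* if it is at most $n^{C\kappa}$. We use a moment order $J$ and a degree $D$, both $O(\kappa)$ and fixed in A.5. The constants in the moment bounds of A.2–A.4 do not depend on this choice. Each stage uses fresh examples.

We use the standard guarantee for projected stochastic gradient descent (SGD). On a convex set of diameter $\Delta$, with unbiased gradients of norm at most $L$, its expected suboptimality after $i$ steps is $O(\Delta L/\sqrt i)$. By Markov's inequality, if $\Delta$ and $L$ are moderate, then moderately many steps give any inverse-moderate accuracy with probability $0.99$.

For polynomials in a vector $z$, write $f\preceq f'$ if $f'-f$ is a sum of squares. In bounded degree, the SoS polynomials form a closed convex cone, so $\preceq$ is preserved by expectations. We need three further facts.

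- If $0\preceq f\preceq f'$, then $f^j\preceq f'^j$, by the binomial theorem.
- If $X$ is a random SoS polynomial depending on $(x,y)$, then (1) gives $\mathbb E_QX\preceq e^K\mathbb E_PX$ and $\mathbb E_PX\preceq e^K\mathbb E_QX$.
- (*SoS Jensen.*) For a random linear form $L$, we have $(\mathbb EL)^{2j}\preceq\mathbb EL^{2j}$. To see this, note that the binary form $b^{2j}-a^{2j}-2ja^{2j-1}(b-a)$ is nonnegative, hence SoS. Substitute $a=\mathbb EL$ and $b=L$, and average.

We write $e_a$ for the basis vector of a token or answer $a$.

### A.2 Two tools

**Claim A.2 (SoS martingale inequality).** *Let $U_t(z)\in\mathbb R^q$ be linear in $z$, with bounded coefficients determined by $(x,y_{<t})$. Put*

$$N(z)=\sum_t\langle U_t(z),e_{y_t}-p_t\rangle,\qquad F(z)=\sum_t\|U_t(z)\|^2 .$$

*Then $\mathbb E_PN^{2j}\preceq(C_1j)^j\,\mathbb E_PF^j$ for every $j\ge1$, where $C_1=76q^2$.*

*Proof.* Fix a token $a$. Let $\xi_t=\mathbf 1\{y_t=a\}-p_t(a)$, $N_a=\sum_tU_{t,a}\xi_t$ and $F_a=\sum_tU_{t,a}^2$.

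We first pass to Gaussian increments. Given $(x,y)$, draw independent signs with means $\xi_t$, and multiply each by the absolute value of an independent standard normal. Call the results $G_t$. Conditionally on $(x,y_{<t},G_{<t})$, the $t$-th sign is fair, so $G_t$ is standard normal. Also $\mathbb E[G_t\mid x,y]=\sqrt{2/\pi}\,\xi_t$. With $\tilde N=\sum_tU_{t,a}G_t$, SoS Jensen gives

$$\mathbb EN_a^{2j}\preceq(\pi/2)^j\,\mathbb E\tilde N^{2j}.$$

For every $z$ and $s$, we have $\mathbb E\exp(s\tilde N-s^2F_a/2)=1$. Taking the coefficient of $s^{2j}$ gives the polynomial identity

$$\mathbb E\prod_{i=1}^j(\tilde N^2-r_iF_a)=0, \tag{2}$$

where $\pm\sqrt{r_i}$ are the roots of the Hermite polynomial $He_{2j}$. These roots are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2j-1}$. Hence $0<r_i\le8j$.

Consider

$$f(X)=2^j\prod_i(X-r_i)+(48j)^j-X^j .$$

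For $X\ge16j$, each factor is at least $X/2$, so $f(X)\ge0$. For $0\le X\le16j$, we have $f(X)\ge(48j)^j-(32j)^j-(16j)^j\ge0$. Thus $f$ has degree $j$ and is nonnegative on $[0,\infty)$. It is therefore a positive multiple of a product of factors $X+c$ with $c\ge0$ and $(X-c)^2+c'^2$.

After homogenizing, these factors become $\tilde N^2+cF_a$ and $(\tilde N^2-cF_a)^2+c'^2F_a^2$, both of which are SoS in $z$. Taking expectations and using (2) gives

$$\mathbb E\tilde N^{2j}\preceq(48j)^j\,\mathbb EF_a^j\preceq(48j)^j\,\mathbb EF^j .$$

Finally, $N^{2j}\preceq q^{2j-1}\sum_aN_a^{2j}$ by SoS Jensen, and $24\pi<76$. ∎

A *stadium* is a set $\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,[0,1])<r\}$ with $0<r\le1$. For an analytic function $f$, write $f_k$ for its $k$-th Taylor coefficient at $0$.

**Claim A.3 (Resummation).** *For each stadium $\Omega$ there are $\rho<1$, $C_\Omega$, and real numbers $c_{D,k}$ with $|c_{D,k}|\le C_\Omega2^k$, such that every bounded analytic $f$ on $\Omega$ satisfies*

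$$\Big|f(1)-\sum_{k\le D}c_{D,k}f_k\Big|\le C_\Omega\,\rho^D\sup_\Omega|f| .$$

*Proof.* Let $\omega$ be the Riemann map from the unit disk to $\Omega$ with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it has real coefficients, and $\omega(\rho)=1$ for some $\rho\in(0,1)$.

The Taylor coefficients of $f\circ\omega$ are at most $\sup|f|$ in modulus. Truncating its series at order $D$ and evaluating at $\rho$ therefore has error at most $\rho^{D+1}\sup|f|/(1-\rho)$. The truncation equals $\sum_{k\le D}c_{D,k}f_k$, where $c_{D,k}=\sum_{i\le D}\rho^i(\omega^k)_i$. Since $|\omega|\le2$, we have $|c_{D,k}|\le2^k/(1-\rho)$. ∎

### A.3 Certify

Let $\Delta_\gamma$ be the set of probability vectors with all entries at least $\gamma$. A *reference model* assigns a vector $\pi_t\in\Delta_\gamma$ to each history $(x,y_{<t})$. Its error along a trace is

$$V_\pi=\sum_t\|p_t-\pi_t\|^2 .$$

Let $u_t(\theta)$ be the vector $\Phi_t\theta-\log\pi_t$, shifted by a constant so that its mean under $\pi_t$ is zero. This is a known affine function of $\theta$. The vector $u_t=u_t(\theta^*)$ is the centered version of $\log(p_t/\pi_t)$, so

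$$\|u_t\|_\infty\le b_0:=2\log(1/\gamma),\qquad\|u_t\|\le C\|p_t-\pi_t\| .$$

Let $\Omega_0$ be the stadium of radius $1/b_0$. On $\Omega_0$ we have $|\operatorname{Im}(\sigma u_t(a))|<1$. By Jensen's inequality, $\operatorname{Re}\mathbb E_{\pi_t}e^{\sigma u_t}\ge\cos1>1/2$ there. Hence

$$\ell_t(\sigma)=\log\mathbb E_{\pi_t}e^{\sigma u_t},\qquad p_t(\sigma)=\pi_t\,e^{\sigma u_t-\ell_t(\sigma)}$$

are analytic on $\Omega_0$, with $p_t(0)=\pi_t$ and $p_t(1)=p_t$. Because $u_t$ is bounded and centered,

$$|\ell_t(\sigma)|\le C|\sigma|^2\|u_t\|^2,\qquad\|p_t(\sigma)-\pi_t\|\le C\|u_t\|\qquad(\sigma\in\Omega_0). \tag{3}$$

The $k$-th Taylor coefficients of both functions are known homogeneous polynomials of degree $k$ in $u_t$. They are therefore known polynomials of degree at most $k$ in $\theta^*$.

Apply Claim A.3 to the coordinates of $p_t(\sigma)-\pi_t$, with a sufficiently large *constant* degree. This gives

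$$p_t-\pi_t=\Psi_tw^*+r_t,\qquad\|r_t\|\le\tfrac1{20}\|p_t-\pi_t\| . \tag{4}$$

Here the known matrix $\Psi_t$ lists the coefficients of the Taylor polynomials. The unknown vector $w^*$ lists monomials of $\theta^*$ multiplied by the constants of Claim A.3, so it does not depend on the history. The dimension of $w^*$, the norm of $\Psi_t$, and a known bound $R_1\ge\|w^*\|$ are all $n^{O(1)}$.

In the next claim, $\|\cdot\|_{2j}$ denotes the norm of $L^{2j}(Q)$.

**Claim A.4 (Refinement).** *Suppose that $\|V_\pi\|_{2j}\le B_j$ for $1\le j\le J$, with known numbers $B_j\le2T+Cje^{2K/j}$. At moderate cost, and with failure probability at most $1/(200T)$, one can find a reference model $\pi'$ such that*

$$\|V_{\pi'}\|_{2j}\le\tfrac12B_j+C_2\,je^{2K/j}\qquad(1\le j\le J).$$

*Proof.* Define

$$M_w(z)=\sum_t\langle\Psi_tz,\;e_{y_t}-\pi_t-\Psi_tw\rangle,\qquad F(z)=\sum_t\|\Psi_tz\|^2,$$

$$s_j=16\big(C_1je^{2K/j}+B_j/400\big),$$

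$$\mathcal G_{j,w}(z)=16^{-j}\,\mathbb E_QF(z)^{2j}+s_j^{2j}-\mathbb E_QM_w(z)^{2j}.$$

*Step 1: $\mathcal G_{j,w^*}$ is SoS.* By (4), $M_{w^*}=N+E$, where $N$ is the martingale of Claim A.2 with $U_t=\Psi_tz$, and $E(z)=\sum_t\langle\Psi_tz,r_t\rangle$. Claim A.2 and two changes of measure give

$$\mathbb E_QN^{2j}\preceq e^{2K}(C_1j)^j\,\mathbb E_QF^j .$$

Cauchy–Schwarz, applied to quadratic forms, gives $E^2\preceq(V_\pi/400)F$. By SoS Jensen,

$$\mathbb E_QM_{w^*}^{2j}\preceq\mathbb E_Q[XF^j],\qquad X=4^j\big(e^{2K}(C_1j)^j+(V_\pi/400)^j\big).$$

Completing the square gives $XF^j\preceq16^{-j}F^{2j}+16^jX^2/4$. Finally,

$$\mathbb E_Q[16^jX^2/4]\le16^{2j}\big(e^{4K}(C_1j)^{2j}+(B_j/400)^{2j}\big)\le s_j^{2j}.$$

*Step 2: finding $w$.* Let $\zeta$ be inverse-moderate, and let $\widehat{\mathcal G}_{j,w}$ use empirical averages in place of $\mathbb E_Q$. As a polynomial in $(w,z)$, $\mathcal G$ has moderately many coefficients, each the mean of a moderately bounded variable. By Chebyshev's inequality, a moderate sample ensures, with the required probability, that $\widehat{\mathcal G}_{j,w}$ is within $\zeta$ of $\mathcal G_{j,w}$ for all $j\le J$ and $\|w\|\le R_1$. Distances here are Euclidean distances between coefficient vectors.

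Put $f(w)=\max_j\operatorname{dist}(\widehat{\mathcal G}_{j,w},\mathrm{SoS})$. Since $M_w$ is affine in $w$, SoS Jensen shows that $w\mapsto\widehat{\mathcal G}_{j,w}$ is concave in the order $\preceq$. Distance to a convex cone is convex, and it does not increase when an element of the cone is added. Hence $f$ is convex. It has a moderate Lipschitz constant, and $f(w^*)\le\zeta$.

Evaluating $f$ is a least-squares problem over positive semidefinite Gram matrices. Their traces can be taken moderate. Indeed, the nearest SoS polynomial has norm at most $\|\widehat{\mathcal G}_{j,w}\|$, and in the orthonormal Hermite basis its Gram trace equals its Gaussian mean.

The ellipsoid method (Grötschel et al., 1988) thus finds $w$ with $\|w\|\le R_1$ and $f(w)\le2\zeta$ at moderate cost. For sufficiently small inverse-moderate $\zeta$, it follows that $\mathcal G_{j,w}(z)\ge-1$ whenever $\|z\|\le2R_1$.

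*Step 3: the certificate implies progress.* Take $z=w^*-w$, so that $F(z)=M_w(z)-M_{w^*}(z)$. By Steps 1 and 2, each term on the right has $L^{2j}$ norm at most $\|F(z)\|_{2j}/4+s_j+1$. Therefore $\|F(z)\|_{2j}\le4s_j+4$.

Let $\pi'_t$ be the Euclidean projection of $\pi_t+\Psi_tw$ onto $\Delta_\gamma$. Since $p_t\in\Delta_\gamma$, equation (4) gives $V_{\pi'}\le2F(z)+V_\pi/200$. Hence

$$\|V_{\pi'}\|_{2j}\le8s_j+8+B_j/200\le\tfrac12B_j+(128C_1+8)\,je^{2K/j}.\qquad∎$$

Start with the uniform model and $B_j=2T$, and apply the claim $\lceil\log_2(2T)\rceil$ times. Each model evaluates its predecessor once per history, so evaluation remains cheap. With probability at least $0.99$, the final model satisfies

$$\mathbb E_QV_\pi^{2j}\le e^{4K}(Cj)^{2j}\qquad(1\le j\le J). \tag{5}$$

Fix this model from now on, and let $\Pi$ be the law of a prompt together with a rollout of it.

### A.4 Accept

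Define

$$S_1=\sum_tu_t(y_t),\qquad S_2=\sum_t\|u_t\|^2,\qquad W=|S_1|+S_2 .$$

Then $S_2\le CV_\pi$. Since $u_t$ is centered under $\pi_t$,

$$S_1=\sum_t\langle u_t,e_{y_t}-p_t\rangle+\sum_t\langle u_t,p_t-\pi_t\rangle .$$

The second sum is at most $CV_\pi$ in absolute value. By Claim A.2 with $U_t(z)=zu_t$, the $2j$-th moment of the first sum under $P$ is at most $(C_1j)^j\,\mathbb E_PS_2^j$. Together with (1), (5) and Cauchy–Schwarz, this gives, for $j\le J$,

$$\mathbb E_PW^{2j}\le e^{5K}(Cj)^{2j},\qquad\mathbb E_QW^{2j}\le e^{6K}(Cj)^{2j}. \tag{6}$$

**Claim A.5 (Filter).** *Let $\chi(x,y)$ be a computable vector of moderate dimension with $\|\chi\|\le B$. Let $B\ge1$, $\lambda\ge1$ and $1/\zeta\ge1$ be moderate. At moderate cost, and with probability $0.99$, one can find a computable $\alpha(x,y)\in[0,1]$ such that*

$$\mathbb E_Q[1-\alpha]\le2/\lambda,$$

*and such that $\lambda\,\mathbb E_Q[\chi\chi^\top]+\zeta I-\mathbb E_\Pi[\alpha\chi\chi^\top]$ is positive semidefinite.*

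*Proof.* Over positive semidefinite matrices $\Lambda$, minimize the convex function

$$f(\Lambda)=\mathbb E_\Pi e^{-\chi^\top\Lambda\chi}+\lambda\,\mathbb E_Q[\chi^\top\Lambda\chi]+\tfrac\zeta2\operatorname{tr}\Lambda .$$

Since $f(0)=1$, a minimizer has trace at most $2/\zeta$. Projected SGD finds $\Lambda$ with suboptimality at most $\zeta^2/(8B^4)$. Set $\alpha=e^{-\chi^\top\Lambda\chi}$. Then

$$\mathbb E_Q[1-\alpha]\le\mathbb E_Q[\chi^\top\Lambda\chi]\le f(\Lambda)/\lambda\le2/\lambda .$$

The gradient of $f$ is $B^4$-Lipschitz. Suppose $v^\top\nabla f(\Lambda)v=-s<0$ for a unit vector $v$. Adding $(s/B^4)vv^\top$ to $\Lambda$ then lowers $f$ by at least $s^2/(2B^4)$, so $s\le\zeta/2$. Since

$$\nabla f(\Lambda)=\lambda\,\mathbb E_Q[\chi\chi^\top]+\tfrac\zeta2I-\mathbb E_\Pi[\alpha\chi\chi^\top],$$

the second assertion follows. ∎

Both $S_1$ and $S_2$ are known polynomials of degree at most two, evaluated at $\theta^*$. Let $\chi$ list the coefficients of the polynomials $S_1^j$ and $S_2^j$ for $j\le J$. Each $S_i^j$ is then the inner product of $\chi$ with a fixed vector of moderate norm.

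Apply Claim A.5 with $\lambda=e^K/\varepsilon^2$ and sufficiently small $\zeta$. This gives $\mathbb E_\Pi[\alpha S_i^{2j}]\le\lambda\,\mathbb E_QS_i^{2j}+1$. Put $\Gamma=e^{7K}/\varepsilon^2$. By (1) and (6), there is a constant $C_3\ge1$ such that

$$\mathbb E_P[1-\alpha]\le2\varepsilon^2,\qquad\int W^{2j}\,d\mathcal M\le\Gamma(C_3j)^{2j}\quad(1\le j\le J) \tag{7}$$

for both measures $\mathcal M=P$ and $\mathcal M=\alpha\Pi$.

### A.5 Series-Expand

Let $Z=P(y\mid x)/\Pi(y\mid x)$, and put $\delta=1/(2eC_3)$.

**Claim A.6 (Low-degree likelihood ratio).** *There are constants $\rho<1$ and $C_4$, and known polynomials $H_k(x,y;\theta)$ of degree at most $k$ in $\theta$, with the following property. For each $D\ge1$, a linear combination $Z_D=\sum_{k\le D}c_{D,k}H_k(x,y;\theta^*)$, with $|c_{D,k}|\le C2^k$ independent of $(x,y)$, satisfies*

$$|Z-Z_D|\le C_4\,\rho^D(1+Z)e^{\delta W},\qquad|Z_D|\le C_4^D(1+W/D)^D .$$

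*Proof.* Put

$$L(\sigma)=S_1-\frac1\sigma\sum_t\ell_t(\sigma).$$

By (3), $L$ is analytic on $\Omega_0$, with $|L|\le CW$ there. Moreover $L(1)=\log Z$. By Cauchy's estimate, there is $C_5\ge1$ such that, on the stadium $\Omega_1$ of half the radius,

$$|L(\sigma)|\le C_5W,\qquad|L(\sigma)-L(1)|\le C_5|\sigma-1|W .$$

Fix an integer $n_0\ge4C_5/\delta$. On $[0,1]$ we have $\sigma^{n_0}(1-\sigma)\le1/n_0$. By continuity, there is a stadium $\Omega\subseteq\Omega_1$ on which both $|\sigma^{n_0}(\sigma-1)|$ and $\operatorname{dist}(\sigma^{n_0},[0,1])$ are at most $\delta/(2C_5)$. Define

$$H(\sigma)=\exp\big(\sigma^{n_0}L(\sigma)\big),$$

so that $H(1)=Z$. On $\Omega$,

$$\operatorname{Re}\big(\sigma^{n_0}L(\sigma)\big)\le\operatorname{Re}(\sigma^{n_0})\log Z+\delta W/2\le\max(0,\log Z)+\delta W .$$

Thus $|H|\le(1+Z)e^{\delta W}$ on $\Omega$. Claim A.3 gives the first bound, with $H_k$ the Taylor coefficients of $H$.

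The coefficient of $\sigma^i$ in $L$ is a known polynomial of degree at most $i+1$ in $\theta^*$. Since $n_0\ge1$, the polynomial $H_k$ has degree at most $k$.

For the second bound, let $r_0=\min\{1/(4b_0),1/C_5\}$. On the circle $|\sigma|=r_0/(1+W/D)$, we have $|\sigma^{n_0}L|\le D$. Cauchy's estimate gives $|H_k|\le e^D\big((1+W/D)/r_0\big)^k$. Summing over $k\le D$ proves the bound. ∎

**Claim A.7 (Approximation of the answer law).** *There are $D,J=O(\kappa)$ for which*

$$\tilde g(x)=\mathbb E_\Pi\big[\alpha Z_D\,e_{A(x,y)}\mid x\big]$$

*satisfies $\|\tilde g-g\|_{\rm rms}\le2\varepsilon$.*

*Proof.* Let $J=aD$ for an integer $a\ge1$ chosen below, and put $\tau=eC_3J$. For $0<s\le\tau$, apply Markov's inequality to (7) with $j=\lfloor2\delta s\rfloor\le J$. The case $j=0$ is trivial. For both measures $\mathcal M$, we obtain

$$\mathcal M(W>s)\le\Gamma e^{-2j}\le e^2\Gamma e^{-4\delta s},\qquad\mathcal M(W>\tau)\le\Gamma e^{-2J}. \tag{8}$$

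Integrating the first bound gives

$$\int_{W\le\tau}e^{2\delta W}\,d\mathcal M\le1+e^2\Gamma\le9\Gamma . \tag{9}$$

When $W>\tau\ge D$, Claim A.6 gives $|Z_D|\le(2C_4W/D)^D$. Hence, by (7),

$$\int_{W>\tau}Z_D^2\,\alpha\,d\Pi\le(2C_4/D)^{2D}\,\tau^{2D-2J}\,\Gamma(C_3J)^{2J}=\Gamma\big(2eC_3C_4\,ae^{-a}\big)^{2D}\le\Gamma e^{-2D}. \tag{10}$$

The last inequality holds once $a$ is a sufficiently large constant.

Now $g(x)=\mathbb E_P[e_A\mid x]$, so

$$g(x)-\tilde g(x)=\mathbb E_P[(1-\alpha)e_A\mid x]+\mathbb E_\Pi[\alpha(Z-Z_D)e_A\mid x].$$

Split the last expectation according to whether $W\le\tau$. Using Claim A.6 and $Z\Pi=P$,

$$\begin{aligned}\|g(x)-\tilde g(x)\|\le{}&\mathbb E_P[1-\alpha\mid x]+C_4\rho^D\sum_{\mathcal M\in\{P,\alpha\Pi\}}\int_{W\le\tau}e^{\delta W}\,d\mathcal M(\cdot\mid x)\\&+P(W>\tau\mid x)+\mathbb E_\Pi\big[\alpha|Z_D|\mathbf 1\{W>\tau\}\mid x\big].\end{aligned}$$

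Each conditional measure has mass at most one. By Cauchy–Schwarz, the mean square of each integral is therefore at most the integral of the squared integrand. Equations (7)–(10) give

$$\|g-\tilde g\|_{\rm rms}\le\sqrt2\,\varepsilon+\sqrt\Gamma\,\big(6C_4\rho^D+2e^{-D}\big).$$

Since $\log\Gamma=O(\kappa)$, a choice $D=O(\kappa)$ makes this at most $2\varepsilon$. ∎

*Proof of Theorem A.1.* Let $\mathbf h(x,y)$ list the coefficients of $H_0,\dots,H_D$ as polynomials in $\theta$. It has moderate dimension and norm, and it can be computed at moderate cost by formal power series operations. By Claim A.6, $Z_D=\langle\mathbf h,v^*\rangle$ for a fixed vector $v^*$ of moderate norm. Define

$$\mathbf H(x)=\mathbb E_\Pi\big[\alpha\,e_{A(x,y)}\mathbf h^\top\mid x\big].$$

Then $\tilde g(x)=\mathbf H(x)v^*$. One rollout gives an unbiased estimate of $\mathbf H(x)$ with a single nonzero row.

Let $a'$ be the released answer. Over a ball of moderate radius containing $v^*$, minimize

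$$\mathbb E\|\mathbf H(x)v-e_{a'}\|^2=\|\mathbf Hv-g'\|_{\rm rms}^2+\text{const}.$$

Two independent rollouts on the same prompt give the unbiased, moderately bounded gradient $2\widehat{\mathbf H}_1^\top(\widehat{\mathbf H}_2v-e_{a'})$. With probability $0.99$, projected SGD therefore finds $\hat v$ with suboptimality at most $\varepsilon^2$. By Claim A.7,

$$\|\mathbf H\hat v-g\|_{\rm rms}\le\eta+\|\mathbf Hv^*-g'\|_{\rm rms}+\varepsilon\le2\eta+3\varepsilon .$$

On a new prompt, average moderately many rollouts to estimate $\mathbf H(x)\hat v$ with mean squared error at most $\varepsilon^2$. Project this sparse vector onto the nonnegative vectors with sum at most one. The projection keeps zero coordinates zero and does not increase the distance to $g(x)$. Sample an answer from the result, abstaining with the leftover probability.

By Jensen's inequality, the resulting answer law satisfies $\|\hat g-g\|_{\rm rms}\le2\eta+4\varepsilon$. The three stages fail with total probability at most $0.03$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

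### A.6 Deletion defenses

Call a teacher *order-$m$* if $p_t$ is a fixed function of the prompt and the last $m$ tokens, with start symbols as padding.

**Corollary A.8 (Formal version of Corollary 5.2).** *Suppose that a defense deletes at most $k\le T$ tokens from each trace of an order-$m$ teacher and releases the original answer. After preprocessing by the student, Theorem A.1 applies with $\eta=0$ and the following values of $K$.*

1. *If the mask has at most $b$ bursts and is independent of the trace given the prompt, $K=(bm+k)\log(1/\gamma)$.*
2. *For an arbitrary deletion rule, $K=2k(m+1)\log(1/\gamma)+k\log(qT^2)$.*

*Proof.* (1) Fix the prompt and the mask. Hartman et al. show that the retained string has probability within a factor $\gamma^{\pm bm}$ of its probability as a clean string of the same length. The reason is that only the $m$ positions after each burst have altered conditional laws.

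The student pads the string to length $T$ with uniform tokens. Each padded token changes the ratio by a factor in $[\gamma,1/\gamma]$. Averaging over masks preserves both bounds.

(2) If $j$ tokens are missing, the student inserts $j$ uniform tokens at a uniformly random $j$-subset of the $T$ positions. Let $Q$ be the resulting law. The original trace is restored with probability at least $(qT)^{-k}$, so $Q\ge(qT)^{-k}P$.

Conversely, a given output $y'$ can arise from at most $(qT^2)^k$ original traces $y$. One insertion or deletion changes the log-probability of a string by at most $(m+1)\log(1/\gamma)$. Each such $y$ therefore satisfies $P(y\mid x)\le\gamma^{-2k(m+1)}P(y'\mid x)$. Summing over $y$ gives the upper bound in (1). ∎

### A.7 Matching defenses

The lower bounds are direct reductions from a standard assumption (Alekhnovich, 2003; Applebaum et al., 2010). The conjectured threshold allows any $c<1/2$ below; see Feldman et al. (2015) for evidence.

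**Assumption A.9 (Noisy XOR).** *There is $c>0$ such that the following holds for every sufficiently large constant $r$ and every constant $\nu\in(0,1/2)$. Draw $s\in\{\pm1\}^d$ uniformly. An example consists of a uniform $x=(i_1,\dots,i_r)\in[d]^r$ and the label $f_s(x)=\prod_ls_{i_l}$, flipped independently with probability $\nu$. No $\operatorname{poly}(d)$-time algorithm distinguishes $d^{cr}$ such examples from examples with independent uniform labels with advantage $1/10$.*

Below, a student is *efficient* if both training and prediction take $\operatorname{poly}(d)$ time. It *succeeds* if it meets the stated target with probability at least $2/3$, over $s$ and the data, for all large $d$.

**Theorem A.10 (Formal version of Theorem 5.3).** *Under Assumption A.9, for every large $r$ there are binary teachers indexed by $s$, with $\gamma=1/4$, and answer-preserving defenses that delete one burst, with the following properties.*

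1. *With $K=O(r\log r)$, the teacher outputs $f_s(x)$ with probability at least $0.99$. No efficient student with $d^{cr}/2$ examples succeeds in reaching accuracy $0.6$.*
2. *With $K=r\log3$, no efficient student with $d^{cr}/2$ examples succeeds in reaching loss $2^{-r}/10$.*

*Proof.* Fix an odd integer $w$ and let $T=rw$. The trace has $r$ blocks of $w$ tokens. Each token of block $l$ independently equals $s_{i_l}$ with probability $3/4$. This is a softmax-linear teacher with $\theta^*=s\log3$ and logits $(\theta^*_{i_l},0)$. If asked to continue beyond $T$ tokens, it emits fair coins.

The answer $A(y)$ is the product of the $r$ block majorities. It equals $f_s(x)$, flipped with a probability $\nu\in(0,1/2)$ that is independent of $x$ and $s$. From clean traces, $s$ is easily recovered by counting votes.

The defender records the answer $a$ and lets the teacher continue in chunks of $T$ tokens. It releases the first later chunk $y'$ with $A(y')=a$, deleting everything before it. This is one burst, of expected length $2T$. As in Hartman et al., we compare the result with a clean trace of the same length.

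Given $a$, the released trace is uniform on the $2^{T-1}$ strings with answer $a$. Hence

$$\frac{Q(y\mid x)}{P(y\mid x)}=2^{1-T}\sum_{y':\,A(y')=A(y)}\frac{P(y'\mid x)}{P(y\mid x)}\in[3^{-T},3^T].$$

The defense therefore preserves answers and has detectability $K=T\log3$.

Its output can be simulated exactly from a noisy XOR example $(x,a)$. Suppose that a student's prediction has correlation at least a positive constant with $f_s$, counting abstention as zero. Train it on simulated data and test it on a constant number of fresh examples. Its correlation with their labels is a positive constant in the noisy XOR case and zero in the uniform case. This contradicts Assumption A.9.

For part 1, take the least odd $w\ge8\log(100r)$. Hoeffding's inequality and a union bound give $\nu\le re^{-w/8}\le0.01$. Accuracy $0.6$ gives correlation at least $0.2$.

For part 2, take $w=1$. The teacher's answer then has mean $2^{-r}f_s(x)$. Loss at most $2^{-r}/10$ gives correlation at least $2^{-r}(1-\sqrt2/10)>0$. ∎

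**Proposition A.11 (Formal version of Proposition 5.4).** *Under Assumption A.9, for every large $r$ there are teachers with accuracy at least $0.98$ and an answer-preserving defense with $Q\le256P$. Against this defense, no efficient student with $d^{cr}/2$ examples succeeds in reaching accuracy $0.6$.*

*Proof.* Prefix the teacher of Theorem A.10(1) with seven fair coins. If all seven are $+1$, let the remaining $rw$ tokens be fair coins as well. Extract the answer from these $rw$ tokens as before. It is a noisy XOR label, with noise rate at most $0.01+2^{-8}<0.02$.

The defense releases seven $+1$ tokens, followed by a uniform string with the teacher's answer. Every released trace has $Q(y\mid x)\le2^{1-rw}$ and $P(y\mid x)=2^{-7-rw}$. Thus $Q\le256P$, and so $D_{KL}(Q\|P)\le\log256$ for every $r$. The data can again be simulated from noisy XOR examples, and the preceding reduction applies. ∎
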